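# Depth-Based Hierarchical Clustering Has a Phase Transition at Base Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hierarchical clustering of $n$ points in a metric space, where a pair at distance $d_{uv}$ pays $\lambda^h d_{uv}$ for every depth $h\ge1$ at which it is still unseparated. For $\lambda=1$ this is the Depth-HC objective of Avdiukhin, Chatziafratis, Makarychev, and Yaroslavtsev, who gave a polynomial-time approximation scheme (PTAS) for it and for its subexponential variants.

We determine what happens for every base $\lambda$. For $\lambda<2$ there is a PTAS, and for $\lambda>2$ the problem is APX-hard. At $\lambda=2$ the complexity is intermediate. We give a $(1+\varepsilon)$-approximation in time $n^{O_\varepsilon(\log n\log\log n)}$ for arbitrary metrics, and we prove that time $n^{\tilde\Omega(\log n)}$ is necessary under the randomized Exponential Time Hypothesis. The algorithm relaxes a hierarchy to a bounded martingale, which it finds by linear programming and rounds using a random code.

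## 1 Introduction

Let $(V,d)$ be a metric space on $n$ points, and let $\mathcal T$ be a binary tree with leaf set $V$. For $u\ne v$, let $h(u,v)$ be the depth of their lowest common ancestor (LCA), where the root has depth $0$. Given a fixed non-negative, non-decreasing penalty $f$, the problem is to minimize

$$H_f(\mathcal T)=\sum_{u\ne v}d_{uv}\,f(h(u,v)).\qquad(\star)$$

This family was introduced by Avdiukhin, Chatziafratis, Makarychev, and Yaroslavtsev [2024]. We focus on the penalties $f(h)=\lambda+\lambda^2+\dots+\lambda^h$. Write $W(C)=\sum_{u,v\in C}d_{uv}$, and let $M_h$ be the sum of $W(C)$ over the clusters at depth $h$. Then $(\star)$ becomes

$$H_\lambda(\mathcal T)=\sum_{h\ge1}\lambda^hM_h.$$

Here $M_h$ is the Min-$k$-Sum cost of a partition into $k=2^h$ parts. Splitting every cluster by fair coins halves this cost in expectation, which suggests three regimes.

**Coarse Hierarchies ($\lambda<2$).** The weights grow more slowly than random splitting reduces the cost, so the top levels dominate. The case $\lambda=1$ is Depth-HC.

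**Scale-Free Hierarchies ($\lambda=2$).** The quantity $2^hM_h/W(V)$ compares the partition at depth $h$ with a random partition into $2^h$ parts. Up to the factor $W(V)$, the objective $H_2$ is the sum of these ratios. Thus base two gives all levels equal importance.

**Fine Hierarchies ($\lambda>2$).** The deepest levels can dominate, and the problem resembles packing the points into small groups.

## 2 Previous Work and Our Results

The closest work is that of Avdiukhin et al. [2024], who give a PTAS for $(\star)$ when $f(h+1)/f(h)\to1$. They optimize a constant number of levels with their PTAS for Weighted Metric Clustering and finish the tree at random. They raise the general question of which penalties admit a PTAS. They do not treat exponential penalties or prove lower bounds, and we know of no later work that does.

**Min-$k$-Sum.** A single level admits a PTAS for constant $k$ [de la Vega, Karpinski, Kenyon, and Rabani, 2003], and even a fixed-parameter sublinear-time scheme [Karthik, Lee, Rabani, Schwiegelshohn, and Zhou, 2026]. For unbounded $k$ it is APX-hard [Guruswami and Indyk, 2003]. Although $H_2$ involves values of $k$ polynomial in $n$, we show that it escapes this hardness.

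**Quasi-Polynomial Hardness.** Birthday repetition [Aaronson, Impagliazzo, and Moshkovitz, 2014] gives quasi-polynomial lower bounds for Densest $k$-Subgraph [Braverman, Ko, Rubinstein, and Weinstein, 2017]. Our soundness proof builds on the biclique counting of Manurangsi [2017], which Popa [2026] recently refined. These results concern one dense set. We need dense sets that cover all points, a polynomial gap in their sizes, and control of the levels above them.

### 2.1 Main Result

We ask:

*At what price per level does metric hierarchical clustering stop admitting an approximation scheme, and what happens at exactly that price?*

**Theorem 2.1.** *Fix a rational $\lambda>0$.*

1. *If $\lambda<2$, minimizing $H_\lambda$ admits a PTAS.*
2. *If $\lambda=2$, a $(1+\varepsilon)$-approximation can be found in time $n^{O_\varepsilon(\log n\log\log n)}$. Under randomized ETH, there are $\varepsilon_0,c>0$ such that no $(1+\varepsilon_0)$-approximation runs in time $n^{\log n/(\log\log n)^c}$.*
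3. *If $\lambda>2$, it is NP-hard to approximate $H_\lambda$ within some constant factor greater than $1$.*

*Both lower bounds hold when all nonzero distances are $1$ or $2$.*

Our algorithms are randomized and succeed with probability at least $2/3$. Running times omit a polynomial in the input length, and $\log$ has base two. Randomized ETH states that, for some $\zeta>0$, 3-SAT on $N$ variables has no bounded-error algorithm running in time $2^{\zeta N}$.

The theorem combines Theorems 3.1, 5.2, 6.1, and 6.2. These also locate the threshold more finely. The objective $\sum_h 2^hh^{-p}M_h$ has a PTAS for $p>1$ and, under randomized ETH, has none for $0\le p<1$.

**Our Techniques.** Along a random path down a hierarchy, the indicator of the current cluster, multiplied by $2^h$, is a martingale. We optimize over such martingales with a linear program. To linearize the cost we enumerate small samples, in the spirit of Arora, Karger, and Karpinski [1999], using the sensitivity sampling of Langberg and Schulman [2010].

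The rounding adapts the likelihood encoder from information theory [Song, Cuff, and Poor, 2016]. It achieves at depth about $(1+\varepsilon)h$ the normalized cost that the relaxation achieves at depth $h$. At base two, this delay costs only a factor $1+O(\varepsilon)$. As in Avdiukhin et al. [2024], we discard unlikely assignments and treat outliers separately.

## 3 Levels and Summable Penalties

We identify nodes with binary strings. Nodes with one child are allowed, since contracting them cannot increase the cost. Extend the address of each leaf by zeros, and let $C_y$ be the set of points whose address starts with $y$. Then

$$H_f=f(0)W(V)+\sum_{h\ge1}w_hg_h,\qquad\text{where}\quad g_h=2^hM_h,\quad w_h=\frac{f(h)-f(h-1)}{2^h}.$$

In particular, $H_2=\sum_{h\ge1}g_h$. We write $C_y^*$ and $g_h^*$ for these objects in an optimal tree, whose cost is OPT.

**Random completion.** To complete a tree below depth $t$, recursively split each cluster into two uniformly random parts whose sizes differ by at most one. A pair survives a split with probability at most $1/2$, so $\mathbb E[g_h]\le g_t$ for $h\ge t$. A cluster of size $s$ becomes singletons after $\lceil\log s\rceil$ levels.

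We use the main theorem of Avdiukhin et al. [2024]: for fixed $k$ and any symmetric non-negative $k\times k$ matrix $\mathbf A$, there is a PTAS for minimizing $\sum_{i,j}A_{ij}\sum_{u\in C_i,v\in C_j}d_{uv}$ over partitions $C_1,\dots,C_k$ of a metric space.

**Theorem 3.1.** *If $\sum_hf(h)2^{-h}<\infty$, then $(\star)$ admits a PTAS.*

*Proof.* Let $R_t=\sum_{h>t}w_h$, so $R_t\to0$. We claim that $R_tg_t^*\le\varepsilon\,\mathrm{OPT}$ for some $t\le t^*$, where $t^*$ depends only on $f$ and $\varepsilon$. This is clear if some $R_t$ vanishes. Otherwise, choose $t^*$ with $\ln(R_0/R_{t^*})\ge1/\varepsilon$. Since $w_t/R_t\ge\ln(R_{t-1}/R_t)$,

$$\mathrm{OPT}\ge\sum_{t=1}^{t^*}\frac{w_t}{R_t}\,R_tg_t^*\ge\frac1\varepsilon\min_{1\le t\le t^*}R_tg_t^*.$$

For each $t\le t^*$, index clusters by $y\in\{0,1\}^t$. For $y\ne y'$, let $A_{yy'}$ be $f$ applied to the length of their common prefix, and let $A_{yy}=f(t)+2^tR_t$. A partition then costs

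$$f(0)W(V)+\sum_{h=1}^tw_hg_h+R_tg_t,$$

which bounds the expected cost of its random completion. By the claim, one of these instances has optimum at most $(1+\varepsilon)\mathrm{OPT}$. Solve them all approximately, with entries rounded up to rationals within a factor $1+\varepsilon$, and complete the cheapest partition. Markov's inequality applied to $H_f-\mathrm{OPT}\ge0$ finishes the proof. $\square$

## 4 A Linear Program over Martingales

In Sections 4 and 5, $\lambda=2$ and $\varepsilon=2^{-a}$ for an integer $a\ge3$. Let $D=(d_{uv})$ be the distance matrix. Vector inequalities are coordinatewise. The next lemma is the only place where the algorithm uses the triangle inequality.

**Lemma 4.1.** *In time $n^{O(\varepsilon^{-2}\log n)}$ one can list a set $\mathcal N\subset\mathbb R_{\ge0}^V$ such that every $C\subseteq V$ has a vector $b(C)\in\mathcal N$ with $D\mathbf 1_C\le b(C)\le(1+\varepsilon)D\mathbf 1_C$.*

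**Checkpoints.** The sum of $1/h$ over the integers in $[\varepsilon^{-2},\varepsilon^{-2}e^{1/\varepsilon}]$ is at least $1/\varepsilon$. Hence some $h_0$ in this range satisfies

$$h_0\,g^*_{h_0}\le\varepsilon\,\mathrm{OPT}.\tag{1}$$

We guess $h_0$ and set $h_{i+1}=\lceil(1+\varepsilon)h_i\rceil$. Let $L\ge1$ be the first index with $h_{L+1}-h_L\ge\lceil\log n\rceil$. Define

$$t_0=0,\qquad t_i=h_i+i+5a\quad(i\ge1),\qquad\omega_i=t_{i+1}-t_i.$$

Then $L=O_\varepsilon(\log\log n)$ and $t_L=O_\varepsilon(\log n)$. For $i\ge1$ we have $\omega_i\le\varepsilon h_i+2$ and $h_i-h_{i-1}\ge\varepsilon h_{i-1}\ge1/\varepsilon$. Together with $h_0\ge4^a$, this gives

$$\omega_0\le2h_0,\qquad\omega_i\le(1+3\varepsilon)(h_i-h_{i-1})\quad(i\ge1),\qquad\omega_L\ge1+\lceil\log n\rceil.\tag{2}$$

**States.** Let $\mathcal B=\{2^hb:b\in\mathcal N,\ 0\le h\le h_L\}$. The program is defined on a tree of *states*. Every non-root state $\sigma$ has a *profile* $b_\sigma\in\mathcal B$ and a weight $\omega_\sigma$.

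- The top of the state tree consists of the binary strings $y$ with $|y|\le h_0$. We guess their $O_\varepsilon(1)$ profiles. The strings of length $h_0$ form layer $0$.
- For $1\le i\le L$, each state in layer $i-1$ has one child in layer $i$ for every profile in $\mathcal B$.
- States in layer $i$ have weight $\omega_i$. Nonempty strings shorter than $h_0$ have weight $1$.

Each state has variables $p_\sigma\ge0$ and $x_\sigma\in\mathbb R_{\ge0}^V$. The program is

$$\begin{aligned}
\textbf{minimize}\quad&\mathrm{LP}=\sum_{\sigma\ne\emptyset}\omega_\sigma\langle b_\sigma,x_\sigma\rangle\\
\text{subject to}\quad&x_\emptyset=\mathbf 1,\quad p_y=2^{-|y|}&&\text{for }|y|\le h_0,\\
&(p_\sigma,x_\sigma)=\sum_{\tau\text{ child of }\sigma}(p_\tau,x_\tau)&&\text{for non-leaf }\sigma,\\
&x_\sigma\le2^{h_i}p_\sigma\mathbf 1&&\text{for }\sigma\text{ in layer }i,\\
&Dx_\sigma\le p_\sigma b_\sigma&&\text{for }\sigma\ne\emptyset.
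\end{aligned}$$

**Lemma 4.2.** *For some guess, the program has a solution of value at most $(1+O(\varepsilon))\mathrm{OPT}$.*

Both lemmas are proved in Appendix A.

In a feasible solution, $p_\sigma=0$ implies $x_\sigma=0$, and we delete such states. Put $\phi_\sigma=x_\sigma/p_\sigma$. Consider the random walk that moves from $\sigma$ to its child $\tau$ with probability $p_\tau/p_\sigma$. Along this walk $\phi_\sigma$ is a martingale, and its entries in layer $i$ are at most $2^{h_i}$. Moreover,

$$p_\sigma\,\phi_\sigma^\top D\phi_\sigma\le\langle b_\sigma,x_\sigma\rangle.\tag{3}$$

## 5 Main Algorithm

**Algorithm Outline.** We solve the program for every guess, keep the cheapest solution, and round it in two stages.

**Stage I.** Call $z\in\{0,1\}^{h_0}$ *eligible* for $v$ if $\phi_z(v)\ge\varepsilon$. Each point independently picks an eligible $z$ with probability proportional to $x_z(v)$. Let $U_z$ be the set of points that pick $z$. We have $\sum_zx_z(v)=1$, and the ineligible strings contribute at most $\varepsilon$ to this sum. Therefore

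$$\Pr[v\in U_z]\le\frac{x_z(v)}{1-\varepsilon}.\tag{4}$$

**Stage II.** Below each $z$ we build a tree on $U_z$. Start the walk at $z$, let $\sigma_i$ be its state in layer $i$, and put $\psi_i(v)=\phi_{\sigma_i}(v)/\phi_z(v)$ for $v\in U_z$. This is a martingale with $\psi_0=\mathbf 1$ and $0\le\psi_i\le2^{h_i}/\varepsilon$. We call Round$(U_z)$.

> **Algorithm 1: Round$(U)$**
>
> 1. Take a complete binary tree of depth $t_L$ and label its root with $z$. For $i=1,\dots,L$, label each node at depth $t_i$ by an independent step of the walk from the label of its ancestor at depth $t_{i-1}$. Let $\psi_c$ be the resulting value of $\psi_L$ at leaf $c$.
> 2. Reserve the node $o=1^a$. Put $Z(v)=2^{-t_L}\sum_c\psi_c(v)$, summing over the leaves not below $o$. Call $v$ an *outlier* if $Z(v)<1-2\varepsilon$.
> 3. Independently send each non-outlier $v$ to a leaf $c$ not below $o$, with probability $2^{-t_L}\psi_c(v)/Z(v)$. Apply random completion below these leaves.
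> 4. If the set $O$ of outliers is nonempty, replace the subtree at $o$ by Round$(O)$, using fresh randomness.

Let $F(h)=\sum_{t=0}^h2^t$. We prove the following lemma in Appendix B.

**Lemma 5.1.** *Round$(U)$ makes $O(\log n)$ recursive calls in expectation. For all distinct $u,v\in U$, the tree it returns satisfies*

$$\mathbb E\,F(h(u,v))\le(1+O(\varepsilon))\sum_{i=0}^L\omega_i\,\mathbb E[\psi_i(u)\psi_i(v)].$$

**Theorem 5.2.** *The algorithm runs in expected time $n^{O_\varepsilon(\log n\log\log n)}$ and returns a tree with $\mathbb E[H_2]\le(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof.* There are $|\mathcal B|^{O_\varepsilon(1)}$ guesses, each with $O_\varepsilon(|\mathcal B|^L)$ states. The trees sampled by Round have $n^{O_\varepsilon(1)}$ nodes. This gives the running time.

For $1\le h<h_0$, independence, (4), and (3) give

$$\mathbb E[g_h]\le(1-\varepsilon)^{-2}\,2^h\sum_{|y|=h}x_y^\top Dx_y\le(1-\varepsilon)^{-2}\sum_{|y|=h}\langle b_y,x_y\rangle.$$

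Next consider the depths $h\ge h_0$. A pair in $U_z$ pays $2^{h_0}d_{uv}F(h')$ at these depths, where $h'$ is the depth of its LCA measured from $z$. By (4), the pair lies in $U_z$ with probability at most $(1-\varepsilon)^{-2}4^{-h_0}\phi_z(u)\phi_z(v)$. The factors $\phi_z(u)\phi_z(v)$ cancel the normalization of $\psi_i$, so Lemma 5.1 yields

$$\sum_{h\ge h_0}\mathbb E[g_h]\le(1+O(\varepsilon))\sum_{i=0}^L\omega_i\sum_{\sigma\text{ in layer }i}p_\sigma\,\phi_\sigma^\top D\phi_\sigma.$$

By (3), the total expected cost is at most $(1+O(\varepsilon))\mathrm{LP}$. Now apply Lemma 4.2. $\square$

Rescaling $\varepsilon$ and applying Markov's inequality gives the algorithm in Theorem 2.1(2).

## 6 Lower Bounds

**Theorem 6.1.** *Fix $0\le p<1$. Under randomized ETH, there are $\varepsilon_0,c>0$ such that $\sum_{h\ge1}h^{-p}g_h$ cannot be minimized within a factor $1+\varepsilon_0$ on $\{1,2\}$-metrics in time $n^{\log n/(\log\log n)^c}$.*

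The case $p=0$ is $H_2$. In the reduction, the $n=2^{6\ell}$ points are partial assignments to $\ell$ Boolean variables. The normalized level costs $g_h/n^2$ behave asymptotically as follows, for a constant $\delta>0$.

| Range of $h/\ell$ | $(0,1)$ | $(1,\,1+\delta/2)$ | $(1+\delta/2,\,6)$ |
|---|---|---|---|
| YES instance, some tree | $\le2$ | $\le1$ | $\le1$ |
| NO instance, every tree | $\ge2$ | $\ge4/3$ | $\ge1$ |

The first column is essential, since otherwise a NO instance could make up its loss near the root. Appendix C gives the proof.

**Theorem 6.2.** *For every $\lambda>2$, minimizing $H_\lambda$ on $\{1,2\}$-metrics is NP-hard within some constant factor greater than $1$.*

Here the gap arises at a single level whose clusters have constant size. Appendix D gives the proof.

## 7 Conclusion

For exponential depth penalties, approximation schemes take polynomial time below base two and quasi-polynomial time at base two, and the problem is APX-hard above it. We leave open whether there is a constant-factor approximation for $\lambda>2$, and whether the borderline objective $\sum_h2^hM_h/h$ has a PTAS.

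## A Proofs for Section 4

*Proof of Lemma 4.1.* Include $D\mathbf 1_C$ in $\mathcal N$ whenever $|C|\le1$. For $|C|\ge2$, write $r=D\mathbf 1_C>0$, and let $c\in V$ minimize $r(c)$. The triangle inequality gives $|C|\,d_{cv}\le r(c)+r(v)\le2r(v)$. Hence, for $u\in C$ and $v\in V$,

$$d_{uv}\le d_{uc}+d_{cv}\le s_u\,r(v),\qquad\text{where}\quad s_u=\frac{d_{uc}}{r(c)}+\frac2{|C|}.$$

Since $\sum_{u\in C}s_u=3$, the integers $m_u=\lceil ns_u\rceil$ have sum $m\le4n$. Sample $u\in C$ with probability $m_u/m$. The estimate $(m/m_u)d_{uv}$ has mean $r(v)$ and lies in $[0,4r(v)]$.

By Hoeffding's inequality and a union bound over $v$, some $O(\varepsilon^{-2}\log n)$ samples give an average between $(1-\varepsilon/3)r$ and $(1+\varepsilon/3)r$. Dividing this average by $1-\varepsilon/3$ gives a valid $b(C)$. This vector is determined by $m$ and the sampled pairs $(u,m_u)$, and we enumerate all such data. $\square$

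*Proof of Lemma 4.2.* Take $h_0$ satisfying (1). Let $\xi$ be a uniformly random infinite binary string, and let $\xi|h$ be its prefix of length $h$. Define

$$\Phi_h=2^h\,\mathbf 1_{C^*_{\xi|h}},\qquad B_h=2^h\,b(C^*_{\xi|h}).$$

Then $\Phi_h$ is a martingale with $\Phi_0=\mathbf 1$ and entries in $[0,2^h]$. It satisfies $D\Phi_h\le B_h\le(1+\varepsilon)D\Phi_h$ and $\mathbb E[\Phi_h^\top D\Phi_h]=g_h^*$.

For each top state, take $x_y=\mathbf 1_{C_y^*}$ and guess $b_y=2^{|y|}b(C^*_y)$. Put $h_0'=h_0$. For $i\ge1$, let $h_i'$ minimize $g_h^*$ over $h_{i-1}<h\le h_i$. Let $\sigma_i$ be the state reached from $\xi|h_0$ by following the profiles $B_{h_1'},\dots,B_{h_i'}$. For $\sigma$ in layer $i$, set

$$p_\sigma=\Pr[\sigma_i=\sigma],\qquad x_\sigma=\mathbb E\big[\Phi_{h_i'}\,\mathbb 1\{\sigma_i=\sigma\}\big].$$

For $i=0$ this agrees with the values on the top states. The state $\sigma_i$ depends only on $\xi|h_i'$, so the martingale property gives the constraints between parents and children. The remaining constraints follow from $\Phi_{h_i'}\le2^{h_i}\mathbf 1$ and $D\Phi_h\le B_h$.

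Layer $i$ contributes $\omega_i\,\mathbb E\langle B_{h_i'},\Phi_{h_i'}\rangle\le(1+\varepsilon)\omega_i\,g^*_{h_i'}$. By (1), (2), and the choice of $h_i'$,

$$\mathrm{LP}\le(1+\varepsilon)\Big[\sum_{1\le h<h_0}g_h^*+2h_0g_{h_0}^*+(1+3\varepsilon)\sum_{h>h_0}g_h^*\Big]\le(1+\varepsilon)(1+5\varepsilon)\mathrm{OPT}.\qquad\square$$

## B Proof of Lemma 5.1

Fix $u\ne v$. Write $\kappa_i=\mathbb E[\psi_i(u)\psi_i(v)]$ and $K=\sum_{i=0}^L\omega_i\kappa_i$. Since $\kappa_0=1$, we have $K\ge1$. For $0\le s\le t_L$, let $i(s)$ be the largest $i$ with $t_i\le s$.

Suppose leaves $c,c'$ of the sampled tree have their LCA at depth $s$. Their labels agree through layer $i(s)$ and are conditionally independent afterwards. By the martingale property,

$$\mathbb E[\psi_c(u)\psi_{c'}(v)]=\kappa_{i(s)},\qquad\operatorname{Cov}\big(\psi_c(v),\psi_{c'}(v)\big)=\operatorname{Var}\psi_{i(s)}(v).\tag{5}$$

**Claim B.1.** *In any call, each point is an outlier with probability at most $\varepsilon^2$.*

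*Proof.* We have $\mathbb EZ(v)=1-2^{-a}=1-\varepsilon$. The variance of $\psi_i(v)$ is zero for $i=0$ and at most $2^{h_i}/\varepsilon$ otherwise. A $2^{-t_i}$ fraction of the ordered pairs of leaves have $s\ge t_i$. So (5) gives

$$\operatorname{Var}Z(v)\le\sum_{i\ge1}\frac{2^{h_i-t_i}}{\varepsilon}\le\varepsilon^4.$$

Apply Chebyshev's inequality. $\square$

The bound on the number of recursive calls follows. In a call containing both $u$ and $v$, define the *charge* of the pair as follows. If neither point is an outlier, the charge is $F(h(u,v))$, with depth measured from the root of that call. Otherwise the charge is $2^a-1$.

**Claim B.2.** *The expected charge is at most $(1-2\varepsilon)^{-2}K+2\varepsilon$.*

*Proof.* By Claim B.1, the second case contributes at most $2\varepsilon^2\cdot2^a=2\varepsilon$.

Given the labels, the probability that Step 3 sends $u$ to $c$ and $v$ to $c'$ is at most $(1-2\varepsilon)^{-2}4^{-t_L}\psi_c(u)\psi_{c'}(v)$. We sum over $c,c'$ using (5), leaving out the factor $(1-2\varepsilon)^{-2}$.

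For $s<t_L$, a $2^{-s-1}$ fraction of the pairs of leaves have their LCA at depth $s$, and $F(s)<2^{s+1}$. These pairs contribute at most

$$\sum_{s<t_L}\kappa_{i(s)}=\sum_{i<L}\omega_i\kappa_i.$$

A $2^{-t_L}$ fraction of the pairs have $c=c'$. In that case, random completion gives an expected charge of at most $2^{t_L}(1+\lceil\log n\rceil)$. By (2), these pairs contribute at most $\omega_L\kappa_L$. $\square$

If exactly one of $u,v$ is an outlier, their LCA has depth less than $a$, so $F(h(u,v))\le2^a-1$. If both are outliers, we use $F(a+h)=2^a-1+2^aF(h)$.

Thus $F(h(u,v))$ is at most the sum of the charges, where the charge at recursion depth $r$ is multiplied by $2^{ar}=\varepsilon^{-r}$. The pair reaches recursion depth $r$ with probability at most $\varepsilon^{2r}$. Since every call uses fresh randomness,

$$\mathbb E\,F(h(u,v))\le\sum_{r\ge0}\varepsilon^r\big((1-2\varepsilon)^{-2}K+2\varepsilon\big)=(1+O(\varepsilon))K.\qquad\square$$

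## C Proof of Theorem 6.1

Auxiliary notation in Appendices C and D is local to each appendix.

We start from the quasi-linear PCP of Dinur [2007], followed by the linear-size reductions of Papadimitriou and Yannakakis [1991]. In polynomial time, they map a 3-CNF formula of size $N$ to an integer $Q_0$ and a bounded-degree graph with $|E|=N(\log N)^{O(1)}$ edges and no isolated vertices. For a constant $\gamma_0>0$:

- **YES.** If the formula is satisfiable, some cut leaves at most $Q_0$ edges uncut.
- **NO.** Otherwise, every cut leaves at least $Q_0+\gamma_0|E|$ edges uncut.

By the sparsification lemma [Impagliazzo, Paturi, and Zane, 2001], randomized ETH rules out distinguishing these cases in time $2^{o(N)}$.

### C.1 The Construction

We first make good assignments look locally uniform. The use of this property to obtain covers is due to Feige and Kilian [1998].

**Lemma C.1.** *There are constants $\Delta\ge1$ and $0<\gamma\le1$ for which the following can be computed in polynomial time: a system of equations $xy=\pm1$ on $m=\Theta(|E|)$ variables with values in $\{\pm1\}$, an integer $Q=\Theta(m)$, and a reflexive symmetric relation "close" on the variables. Each variable occurs in at most $\Delta$ equations and is close to at most $\Delta$ variables. Moreover:*

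1. *In the YES case, there is a distribution on assignments violating at most $Q$ equations, under which any pairwise non-close variables are uniform and mutually independent.*
2. *In the NO case, every assignment violates at least $Q+\gamma m$ equations.*

*Proof.* Give each vertex $i$ two variables $x_i,x_i'$, whose product is its side of the cut. For an edge $ij$, let $s=(x_i,x_i',x_j,x_j')$. For each of the eight vectors $a\in\{\pm1\}^4$ with $a_1a_2a_3a_4=1$, introduce a variable $y_{ij,a}$ and the four equations $y_{ij,a}s_k=a_k$.

The best value of $y_{ij,a}$ violates $(4-|\langle a,s\rangle|)/2$ of its equations. The sum over $a$ is $8$ if the edge is cut and $12$ otherwise. Taking $Q=8|E|+4Q_0$ gives item 2.

The *base* of $x_i$ and $x_i'$ is $\{i\}$, and the base of $y_{ij,a}$ is $\{i,j\}$. Two variables are close if their bases intersect. In the YES case, fix a good cut, choose the $x_i$ by independent fair coins, and let the cut determine the $x_i'$. Set $y_{ij,a}=\operatorname{sign}\langle a,s\rangle$, breaking ties by a private coin. Negating all the coins on which a variable depends negates it, so it is uniform. Variables with disjoint bases depend on disjoint coins. $\square$

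Let $\Omega$ be the set of the $2m$ *literals*, that is, pairs of a variable and a value. We view an assignment as a set of $m$ literals. Join two literals if they together violate an equation, and let $\Gamma$ be the adjacency matrix of this graph. Its degrees are at most $\Delta$. Write $e(A,B)=\mathbf 1_A^\top\Gamma\mathbf 1_B$. For an assignment $\alpha$, the number $e(\alpha,\alpha)$ is twice the number of violated equations.

All asymptotic notation below refers to $m\to\infty$. Set

$$\ell=\lceil\sqrt m\log m\rceil,\qquad K=2^{5\ell},\qquad\theta=\frac{\gamma}{7\Delta},\qquad\delta=\frac{\theta^2}2.$$

As in randomized graph products [Berman and Schnitger, 1992], we sample $K$ independent sequences of $\ell$ variables. Each entry is uniform among the variables not close to an earlier entry of its sequence. Thus each variable has conditional probability at most $1/(m-\Delta\ell)$.

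A *point* consists of the index of a sequence and a choice of values for its variables. There are $n=2^\ell K=2^{6\ell}$ points. Let $\Lambda_v$ be the set of the $\ell$ literals of point $v$. Call $u$ and $v$, possibly equal, *compatible* if they give no variable opposite values and

$$e(\Lambda_u,\Lambda_v)\le(2Q+\gamma m)\,\ell^2/m^2.\tag{6}$$

Distinct points are at distance $1$ if they are compatible, and at distance $2$ otherwise. The *density* $\rho(S)$ of a nonempty set $S$ is the fraction of compatible pairs in $S\times S$.

### C.2 Completeness

**Lemma C.2.** *Let $q=\ell+\lceil\sqrt\ell\rceil$. In the YES case, with probability $1-o(1)$ over the construction, there is a random tree such that $\mathbb E[g_h]\le(2+o(1))n^2$ for $h<q$, $\mathbb E[g_h]\le(1+o(1))n^2$ for $h\ge q$, and $g_h=0$ for $h\ge q+5\ell$.*

*Proof.* Draw $\alpha$ from the distribution of Lemma C.1, and let $S_\alpha=\{v:\Lambda_v\subseteq\alpha\}$. This set has one point for each sequence. Every point belongs to it with probability $2^{-\ell}$.

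We first show that most pairs in $S_\alpha$ are compatible. Suppose a sum has terms in $[0,\Delta]$ whose conditional means, each given the earlier terms, always total at most $\mu$. By Chebyshev's inequality for martingales, the sum exceeds $\mu+\mu^{2/3}$ with probability at most $\Delta\mu^{-1/3}$.

Fix $\alpha$, and let $\Lambda,\Lambda'\subseteq\alpha$ come from two independent sequences. Apply this bound first to $\Lambda$, and then to $\Lambda'$ given $\Lambda$. With probability $1-o(1)$,

$$e(\Lambda,\alpha)\le(1+o(1))\frac{2Q\ell}m\qquad\text{and}\qquad e(\Lambda,\Lambda')\le(1+o(1))\frac{2Q\ell^2}{m^2}.$$

Here we used that both right-hand sides tend to infinity. Since $Q=O(m)$, the second inequality implies (6).

Now draw an independent $\alpha_y$ for each $y\in\{0,1\}^q$. With probability $1-o(1)$ over the sequences and these assignments, two properties hold:

- The average of $W(S_{\alpha_y})$ over $y$ is at most $(1+o(1))K^2$. This follows from Markov's inequality for the number of incompatible pairs.
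- Every point lies in at least $(1-o(1))2^{q-\ell}$ of the sets $S_{\alpha_y}$. This follows from the Chernoff and union bounds, since $2^{q-\ell}/\log n\to\infty$.

Fix such assignments. Each point independently picks a uniformly random $y$ whose set contains it. Each such $y$ is picked with probability at most $(1+o(1))2^{\ell-q}$.

A cluster at depth $h\le q$ then has expected size at most $(1+o(1))n2^{-h}$. By independence, its expected cost is at most twice the square of its expected size. Hence $\mathbb E[g_h]\le(2+o(1))n^2$. At depth $q$,

$$\mathbb E[g_q]\le(1+o(1))\,2^q\,4^{\ell-q}\sum_yW(S_{\alpha_y})\le(1+o(1))n^2.$$

The clusters at depth $q$ have at most $K=2^{5\ell}$ points. Random completion gives the remaining bounds. $\square$

### C.3 Soundness

**Claim C.3.** *With probability $1-o(1)$, the following hold for all $B\subseteq A\subseteq\Omega$ with $A\ne\emptyset$.*

1. *The fraction of points with $\Lambda_v\subseteq A$ is at most $2^{o(\ell)}(|A|/2m)^\ell+2^{-2\ell}$.*
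2. *The fraction of points with $\Lambda_v\subseteq A$ and $|\Lambda_v\cap B|\le(|B|/|A|-\theta)\ell$ is at most $2^{o(\ell)}(|A|/2m)^\ell e^{-2\theta^2\ell}+2^{-2\ell}$.*

*Proof.* For $\ell$ independent uniform literals, the first event has probability $(|A|/2m)^\ell$. By Hoeffding's inequality, the second has probability at most $(|A|/2m)^\ell e^{-2\theta^2\ell}$. Our sampling rule, with uniform values, increases the probability of any sequence of literals by a factor of at most $(1-\Delta\ell/m)^{-\ell}=2^{o(\ell)}$.

Each fraction is an average of $K$ independent variables in $[0,1]$. It therefore exceeds its mean by $2^{-2\ell}$ with probability at most $\exp(-2^{\ell+1})$. A union bound over the $2^{O(m)}$ pairs $(A,B)$ finishes the proof. $\square$

We use the theorem of Bollobás and Erdős [1973]. For $r\ge2$ and $\eta>0$, every sufficiently large $R$-vertex graph of edge density at least $1-\frac1{r-1}+\eta$ contains a complete $r$-partite subgraph with parts of size $\Omega_{r,\eta}(\log R)$.

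Put $t=\lceil\sqrt m\rceil$. A *group* is a sequence of $t$ independent uniform points of a given set $S$. Several groups are *mutually compatible* if every two points from different groups are compatible.

**Claim C.4.** *Fix $r\in\{2,3\}$ and $\eta>0$. If $\rho(S)\ge1-\frac1{r-1}+\eta$, then $r$ independent groups are mutually compatible with probability at least $2^{-O_\eta(m)}$.*

*Proof.* Sample $R=2^{O_\eta(t)}$ independent points of $S$, and consider the compatibility graph on their indices. Its expected density is $\rho(S)$. So with probability at least $\eta/2$ its density is at least $\rho(S)-\eta/2$. For a suitable $R$, it then contains a complete $r$-partite subgraph with parts of size $t$. There are at most $R^{rt}$ possible positions for this subgraph. By a union bound, the probability in the claim is at least $(\eta/2)R^{-rt}=2^{-O_\eta(t^2)}$. $\square$

**Lemma C.5.** *Assume the conclusion of Claim C.3, fix $0<\eta<1/4$, and let $m$ be sufficiently large.*

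1. *If $|S|\ge2^{-(1-\eta)\ell}n$, then $\rho(S)<\eta$.*
2. *In the NO case, if $|S|\ge2^{-(1+\delta)\ell}n$, then $\rho(S)<2/3$.*

*Proof.* For a group, let $\nu$ be the empirical distribution of its $t\ell$ literals, and let $A$ be the support of $\nu$. If two groups are mutually compatible, then $A_2$ contains no literal opposite to a literal of $A_1$. Hence

$$|A_1|+|A_2|\le2m.\tag{7}$$

Also, $t\ell\ge m\log m$. A probability of $2^{-\Omega(t\ell)}$ therefore absorbs a union bound over $2^{O(m)}$ choices, and it is negligible compared with the probability in Claim C.4.

**Item 1.** Fix $A$ with $|A|\le m$. By Claim C.3, a uniform point of $S$ has $\Lambda_v\subseteq A$ with probability at most $2^{-\eta\ell+o(\ell)}$. So a group has support of size at most $m$ with probability $2^{-\Omega_\eta(t\ell)}$. If $\rho(S)\ge\eta$, Claim C.4 yields two mutually compatible groups whose supports both have size greater than $m$. This contradicts (7).

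**Item 2.** Call a group *bad* if either

- (i) $|A|\le(1-2\delta)m$, or
- (ii) $|A|\le(1+2\delta)m$ and $\nu(B)<|B|/|A|-2\theta$ for some $B\subseteq A$.

For a fixed $A$ as in (i), a uniform point of $S$ has $\Lambda_v\subseteq A$ with probability at most $2^{-\delta\ell+o(\ell)}$.

In case (ii), at least $\theta t$ points of the group satisfy the event in Claim C.3(2). Otherwise we would have $\nu(B)\ge(1-\theta)(|B|/|A|-\theta)\ge|B|/|A|-2\theta$. For fixed $A$ and $B$, a uniform point of $S$ satisfies that event with probability at most

$$2^{\delta\ell+o(\ell)}(1+2\delta)^\ell e^{-4\delta\ell}+2^{-(1-\delta)\ell}=2^{-\Omega(\ell)}.$$

A union bound over $A$, $B$, and the positions within the group shows that a group is bad with probability $2^{-\Omega(t\ell)}$.

Suppose $\rho(S)\ge2/3$. Claim C.4 with $r=3$ yields three mutually compatible groups, none of which is bad. By (7),

$$(1-2\delta)m<|A_i|<(1+2\delta)m\qquad\text{for }i=1,2,3.$$

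If both literals of a variable occur in $A_1\cup A_2\cup A_3$, then compatibility forces that variable to occur in only one $A_i$. So a variable contributes at most $2$ to $\sum_i|A_i|$, unless one of its literals lies in $A_0=A_1\cap A_2\cap A_3$, in which case it contributes $3$. It follows that $A_0$ contains no opposite literals and that $|A_0|>(1-6\delta)m$. Extend $A_0$ to an assignment $\alpha$.

Since (ii) fails, every $B\subseteq A_0$ satisfies $|B|/m-\nu_i(B)\le2\delta+2\theta$. For a literal $\xi\in\alpha$, put $a_i(\xi)=\min\{1,m\nu_i(\xi)\}$. Then

$$\sum_{\xi\in\alpha}(1-a_i(\xi))\le(6\delta+2\delta+2\theta)m\le3\theta m.$$

Using $xy\ge1-(1-x)-(1-y)$ for $x,y\in[0,1]$, we obtain

$$m^2\,\nu_1^\top\Gamma\nu_2\ge\sum_{\xi,\zeta\in\alpha}\Gamma_{\xi\zeta}\,a_1(\xi)a_2(\zeta)\ge e(\alpha,\alpha)-6\Delta\theta m>2Q+\gamma m.$$

The last step uses $e(\alpha,\alpha)\ge2Q+2\gamma m$. But averaging (6) over the pairs from the first two groups gives $m^2\,\nu_1^\top\Gamma\nu_2\le2Q+\gamma m$, a contradiction. $\square$

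*Proof of Theorem 6.1.* Consider any tree in the NO case. Since $W(C)\ge|C|^2-|C|$, Cauchy–Schwarz gives $g_h\ge n^2-2^hn$ for every $h$.

We also have $W(C)\ge(2-\rho(C))|C|^2-2|C|$. At depth $h\le(1-2\eta)\ell$, the clusters too small for Lemma C.5(1) contain at most $2^{-\eta\ell}n$ points in total. Cauchy–Schwarz on the other clusters gives $g_h\ge(2-\eta-o(1))n^2$. In the same way, Lemma C.5(2) gives $g_h\ge(4/3-o(1))n^2$ for $h\le(1+\delta/2)\ell$.

Let $I=\int_0^1x^{-p}\,dx+\int_0^6x^{-p}\,dx$. Sum these bounds with weights $h^{-p}$ over $1\le h\le6\ell$, and let $\eta$ tend to zero. In the NO case,

$$\mathrm{OPT}\ge\Big(I+\frac13\int_1^{1+\delta/2}x^{-p}\,dx-o(1)\Big)n^2\ell^{1-p}.$$

In the YES case, Lemma C.2 gives $\mathrm{OPT}\le(I+o(1))n^2\ell^{1-p}$. This is a constant-factor gap, and each bound holds with probability $1-o(1)$.

The reduction takes time polynomial in $n$, and $(\log n)^2=N(\log N)^{O(1)}$. For a sufficiently large constant $c$, we therefore have $n^{\log n/(\log\log n)^c}=2^{o(N)}$. An algorithm as in the theorem would contradict randomized ETH. $\square$

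## D Proof of Theorem 6.2

Consider 3-Dimensional Matching with three classes of $k$ elements, where each element lies in at least one and at most three triples. Petrank [1994] proved that, for some $\gamma_0>0$, it is NP-hard to distinguish instances with a perfect matching (YES) from instances in which every matching has at most $(1-\gamma_0)k$ triples (NO).

Give each element of one class a twin, so that the triples become sets of size four. Add fewer than $k$ disjoint new sets, so that the number of elements is $4k'$ with $k'$ a power of two.

Suppose a family of sets covers all but $\beta$ elements exactly once. Deleting the at most $3\beta$ sets that contain these elements leaves a packing that covers all but $13\beta$ elements. Hence, in the NO case, every family fails to cover a $\gamma$ fraction of the elements exactly once, for a constant $\gamma>0$.

**The construction.** We enlarge the sets while making their intersections relatively small. Sparse intersections play a similar role in the Min-$k$-Sum reduction of Cohen-Addad, Karthik, and Lee [2021].

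Put $c=\gamma/40$ and $\tau=c/32$. Choose an integer $J$ with $2^{1-J}\le c/4$ and a power of two $b\ge18\cdot2^J\tau^{-3}$. The points are the tuples $(e,i_1,i_2,i_3)$, where $e$ is an element and $i_1,i_2,i_3\in[b]$. For a set $S$ and $i\in[b]$, the *block* $(S,i)$ contains this point if, for some $j$, $S$ is the $j$-th set containing $e$ and $i_j=i$. Distinct points are at distance $1$ if they share a block, and at distance $2$ otherwise.

There are $n=4k'b^3$ points, and every block has size $s=4b^2$. Each point lies in one to three blocks, and two blocks share at most $s/b$ points. In the YES case, $n/s$ blocks partition the points.

**Claim D.1.** *In the NO case, any family $\mathcal F$ of at most $n/s$ blocks leaves at least $\gamma n/2$ points uncovered.*

*Proof.* Choose independent uniform indices $i_S\in[b]$, and select $S$ if $(S,i_S)\in\mathcal F$. The number of selected sets containing $e$ has the same distribution as the number of blocks of $\mathcal F$ containing a uniform point $(e,i_1,i_2,i_3)$. Hence at least $\gamma n$ points are not covered exactly once. The blocks of $\mathcal F$ have total size at most $n$, so there are at least as many uncovered points as multiply covered ones. $\square$

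Let $P(C)$ count the pairs in $C\times C$ that share a block, including the diagonal. Then $W(C)=2|C|^2-P(C)-|C|$. For $1\le h\le\log n$, put $\mu=n2^{-h}$ and define

$$\widehat M_h=2n\mu-n\min(\mu,s)-n,\qquad\widehat H=\sum_{h=1}^{\log n}\lambda^h\widehat M_h.$$

In the YES case, take a perfectly balanced tree whose clusters at depth $h^*=\log(n/s)$ are the blocks of the partition. It has $M_h\le\widehat M_h$ for $h\le\log n$ and $M_h=0$ afterwards. Thus $\mathrm{OPT}\le\widehat H$.

**Lemma D.2.** *For every tree and every $1\le h\le\log n$:*

1. *If $h\ge h^*$, then $M_h\ge\widehat M_h$.*
2. *If $h\le h^*$, then $M_h\ge\widehat M_h-2ns$.*
3. *If $h^*-J\le h\le h^*$, then $M_h\ge\widehat M_h-4\tau ns$.*
4. *In the NO case, $M_{h^*}\ge\widehat M_{h^*}+(c-4\tau)ns$.*

*Proof.* Sums over $C$ range over all $2^h$ clusters at depth $h$, including the empty ones.

**Items 1 and 2.** Item 1 follows from $P(C)\le|C|^2$ and $\sum_C|C|^2\ge n\mu$. For $h\le h^*$ we have $\mu\ge s$, and

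$$M_h-\widehat M_h=\sum_C\Big[2(|C|-\mu)^2+s|C|-P(C)\Big].\tag{8}$$

Item 2 follows because $P(C)\le3s|C|$.

**Item 3.** For $v\in C$, let $a_v\le s$ be the largest value of $|B\cap C|$ over the blocks $B$ containing $v$. The point $v$ shares a block with at most $a_v+2s$ points of $C$. If $|C|>4\mu$, this gives

$$P(C)\le\sum_{v\in C}a_v+2s|C|\le\sum_{v\in C}a_v+(|C|-\mu)^2.$$

Now suppose $|C|\le4\mu\le4\cdot2^Js$. Call a block *heavy* if it contains at least $\tau s$ points of $C$. There are at most $3|C|/(\tau s)$ heavy blocks. The number of points of $C$ lying in two of them is therefore at most

$$\frac12\Big(\frac{3|C|}{\tau s}\Big)^2\frac sb\le\tau|C|.$$

Every other point $v\in C$ shares a block with at most $a_v+2\tau s$ points of $C$. Hence $P(C)\le\sum_{v\in C}a_v+4\tau s|C|$. Substituting both cases into (8) gives

$$M_h-\widehat M_h\ge\sum_C(|C|-\mu)^2+\sum_v(s-a_v)-4\tau ns,\tag{9}$$

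which proves item 3.

**Item 4.** Here $\mu=s$. Call $v$ *good* if $a_v\ge3s/4$ and its cluster has at most $5s/4$ points. Such a cluster meets at most one block in $3s/4$ or more points, since $3s/2-s/b>5s/4$. So at most $2^{h^*}=n/s$ blocks cover all good points. By Claim D.1, at least $\gamma n/2$ points are not good.

Each of these points either has $s-a_v>s/4$, or lies in a cluster with $(|C|-s)^2\ge s|C|/20$. The two sums in (9) therefore total at least $(\gamma n/2)(s/20)=cns$. $\square$

*Proof of Theorem 6.2.* In the NO case, Lemma D.2 and $\lambda>2$ give

$$\mathrm{OPT}-\widehat H\ge\lambda^{h^*}ns\Big(c-4\tau\sum_{j=0}^J\lambda^{-j}-2\sum_{j>J}\lambda^{-j}\Big)\ge\frac c2\,\lambda^{h^*}ns.$$

On the other hand,

$$\widehat H\le2n^2\sum_{h\le\log n}(\lambda/2)^h\le\frac{2\lambda^{1+\log s}}{\lambda-2}\,\lambda^{h^*}n.$$

Thus it is NP-hard to distinguish $\mathrm{OPT}\le\widehat H$ from $\mathrm{OPT}\ge(1+\varepsilon_\lambda)\widehat H$, where

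$$\varepsilon_\lambda=\frac{cs(\lambda-2)}{4\lambda^{1+\log s}}.$$

Since $c$ and $s$ are absolute constants, $\varepsilon_\lambda$ is a positive constant for each $\lambda>2$. $\square$
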